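# The Maximum Box Problem in Fixed Dimension $n$ Can Be Solved in Time $O(m^{2n/3+3})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $m$ positive and negative points in $\mathbb R^n$, with nonnegative weights on the positive ones, the weighted maximum box problem asks for a heaviest box containing no negative point. For every fixed $n$, we solve this problem deterministically in time $O(m^{2n/3+3})$. The best published bound for $n\ge3$ is $m^n$, up to logarithmic factors. If the maximum-weight clique hypothesis holds and $n\geq6$, the weighted problem cannot be solved in time $O(m^{2\lfloor n/3\rfloor-\varepsilon})$ for any $\varepsilon>0$. Under that hypothesis its exponent is therefore $2n/3+O(1)$.

## 1 Introduction

A *box* is a product of $n$ closed intervals. In the logical analysis of data, a box containing many positive observations and no negative one serves as a classification rule. Eckstein, Hammer, Liu, Nediak and Simeone [7] introduced the problem of finding the best such box. They proved it NP-hard, and observed that for $m$ points in fixed dimension $n$ it can be solved in time $O(m^{2n+1})$.

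The planar case was studied in [9]. For $n\ge3$, Backer and Keil [1] obtained time $O(m^n\log^{n-2}m)$ by listing all maximal boxes that avoid the negative points. There can be $\Theta(m^n)$ of these [1, 6], so listing cannot do substantially better. The problem is W[1]-hard in the dimension [8].

Two related problems suggest different answers for the true exponent. If weights may have either sign, time $O(m^n)$ is attainable [3] and conditionally optimal [2]. If volume is maximized instead of weight, Chan [5] attains the exponent $(5n+2)/6$.

In this paper we show that the exponent of the weighted maximum box problem is at most $2n/3+3$, and that the coefficient $2/3$ is optimal under a standard hypothesis. The upper bound improves on $m^n$ for all $n\ge10$. Its hidden constant grows very quickly with $n$, and we make no claim of practical efficiency.

The algorithm first enumerates partial descriptions of a box. Each leaves undetermined only some pairs of facets, and each such pair moves along a monotone chain. There are then two ways to finish. One subdivides the chains until they no longer interact. The other subdivides them until the objective is supermodular, and computes a minimum cut. We bound the average of the two resulting exponents.

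Section 2 fixes the terminology and states the results. Section 3 proves the lower bound. Section 4 describes the enumeration by a polymatroid and states the central inequality. Section 5 gives the branching algorithm, and Section 6 proves the inequality.

## 2 Formal definition and terminology

Let $X^+,X^-\subset\mathbb R^n$ contain $m$ points in all. A box is *homogeneous* if it misses $X^-$.

**Weighted Maximum Box Problem:** Given $c:X^+\to\mathbb R_+$, find a homogeneous box $B$ maximizing $c(B\cap X^+)$.

Unit weights give the maximum box problem. Throughout, $n$ is fixed, arithmetic on weights has unit cost, and $x_+=\max(x,0)$.

**Theorem 1.** *For every fixed $n$, the weighted maximum box problem can be solved deterministically in time $O(m^{2n/3+3})$.*

The *maximum-weight clique hypothesis* (see [2]) states that for no fixed $k\ge3$ and $\varepsilon>0$ can a heaviest $k$-clique of an edge-weighted complete $k$-partite graph with parts of size $N$ be found in time $O(N^{k-\varepsilon})$.

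**Theorem 2.** *Under this hypothesis, for fixed $n\ge6$ and $\varepsilon>0$, the weighted maximum box problem cannot be solved in time $O(m^{2\lfloor n/3\rfloor-\varepsilon})$.*

For Theorem 1 we use the following normal form. Put $D=2n$ and replace each point $\mathbf x$ by $(\mathbf x,-\mathbf x)$. The $D$ coordinates are called *sides*. In each side, replace the values by the ranks $1,\dots,m$, placing negative points first among ties. Add the negative points $(m+1)\mathbf e_i$.

Call $\mathbf u\in\mathbb Z_+^D$ *feasible* if it dominates no negative point. A nonempty set of positive points has a homogeneous bounding box exactly when a feasible vector dominates it. So we must maximize the weight dominated by a feasible vector. Increase $m$ to the least power of two $2^L$ exceeding $m+D$, and regard all coordinates as $L$-bit strings.

Fix an optimal $\mathbf u$ that is maximal among feasible vectors. Each side $i$ has a *witness*, a negative point $\mathbf a$ with $a_i=u_i+1$ and $a_j\le u_j$ for $j\ne i$. The *view* of $i$ on $j$ is the shortest prefix of $u_j$ which, padded with zeros, is at least $a_j$. Let $\ell_{ij}$ be its length and $y_{ij}$ its padded value.

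Then $y_{ij}$ is $a_j$ rounded up to a multiple of $2^{L-\ell_{ij}}$. Once the lengths are known, $u_i$ thus determines the witness and all views of $i$. Conversely, for each $j\neq i$,

$$u_i+1=\min\{a_i:\ \mathbf a\text{ negative},\ a_k\le y_{ik}\ (k\ne i)\},\tag{1}$$

$$u_i+1=\min\{a_i:\ \mathbf a\text{ negative},\ a_j\le u_j,\ a_k\le y_{ik}\ (k\ne i,j)\}.\tag{2}$$

By (2), if the other views of $i$ are fixed, then $u_i$ is a nonincreasing function of $u_j$.

## 3 Complexity analysis

We prove Theorem 2. The reversal of digits used below comes from [2]. The additional difficulty is that weights must be nonnegative.

Let $q=2\lfloor n/3\rfloor\geq 4$. A very heavy positive point forces the box to contain the origin, and we describe each facet by its distance from the origin. Arrange the facets on $3q/2$ axes into triples $T_t$, $t\in\mathbb Z_q$, as follows. Facet 1 of $T_t$ is opposite facet 2 of $T_{t+1}$, and facet 3 of $T_t$ is opposite facet 3 of $T_{t+q/2}$. Two triples share at most one axis. Any conjunction of lower bounds on facets from distinct axes expresses that the box contains a certain point.

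Each triple encodes $K$ vertices $z_1,\dots,z_K\in\{0,\dots,N-1\}$ of a $qK$-clique by a *code point* $(u_1,u_2,u_3)$. In base $2N$, the $p$th digits of these three numbers are
$$z_p,\qquad z_{K+1-p},\qquad 2N-1-z_p-z_{K+1-p}.$$
The three prefixes of any given length have constant sum. In particular, the code points form an antichain.

For each triple, the negative points are the minimal vectors of $\mathbb Z_+^3$ dominated by no code point. There are $O(N^K)$ of them, because in a sweep along the third coordinate each code point creates at most two inner corners of a planar staircase. With nonnegative weights, some optimal box has a code point in every triple.

Consider the edge between vertex $p$ of $T$ and vertex $p'$ of $T'\neq T$. Its weight is a function $\varphi(x,y)$ of a prefix $x$ from $T$ and a prefix $y$ from $T'$, of total length at most $K+1$. Here we use both first facets if $p+p'\le K+1$, and both second facets otherwise. These two facets are not opposite. So, exchanging the triples if necessary, the facet of $x$ is opposite no facet of $T'$.

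Let $y,y',y''$ be the three prefixes of $T'$ of the length of $y$. For large $M$, each of the functions
$$\varphi(x,y)+Mxy,\qquad Mxy',\qquad Mxy''$$
has nonnegative mixed differences. Up to functions of one variable, each is therefore a nonnegative combination of $O(N^{K+1})$ conjunctions of two lower bounds, and is realized by positive points. On code points their sum is $\varphi(x,y)$ plus a function of $x$.

All these corrections, and the edges within a triple, depend on a single triple. After adding a constant, we realize them by one positive point at each code point.

The optimum is now the maximum clique weight plus a known constant. The instance has $m=O(N^{K+1})$ points and is built in time $O(N^{2K})$. For large $K$ we have $(K+1)(q-\varepsilon)<qK$, which proves the theorem. □

## 4 Polymatroid formulation of the weighted maximum box problem

### 4.1 Systems

Fix a sufficiently small $\varepsilon>0$, depending on $D$. In side $j$ we use only the prefix lengths $L$, the $\ell_{ij}$, and the multiples of $\lceil\varepsilon L\rceil$ below $L$. Their number is bounded by a constant.

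A *level* $\lambda$ specifies one such length for each side. We identify a prefix with the level that specifies it and has length zero in the other sides. Levels form a lattice, and we write joins with commas. Let $Y_i$ be the whole of side $i$, let $Y_{ij}$ be the view of $i$ on $j$, and put $W_{ij}=(Y_{ik})_{k\ne i,j}$.

For a monotone submodular function $h$ on levels, vanishing on the empty level, put
$$h(\lambda\mid\mu)=h(\lambda,\mu)-h(\mu),\qquad I(\lambda;\mu\mid\nu)=h(\lambda\mid\nu)-h(\lambda\mid\mu,\nu).$$
These quantities are nonnegative and obey the chain rules familiar for entropy. We say that $\mu$ *determines* $\lambda$ if $h(\lambda\mid\mu)=0$. We call $h$ a *system* if:

- **(A1)** $h(Y_i)\le1$, and $Y_i$ and $(Y_{ij})_{j\ne i}$ determine each other.
- **(A2)** Given $W_{ij}$, of any prefix of $i$ and any prefix of $j$, one determines the other.
- **(A3)** Given the preceding prefix of its side, each prefix has $h\le\varepsilon$.

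### 4.2 Tables

A *table* $T_\lambda$ is a set of vectors truncated to level $\lambda$. The following construction adapts Marx's splitting into uniform instances [10]. Put $\kappa=D/3+2$.

**Proposition 1.** *For large $m$, in time $m^\kappa\log^{O(1)}m$ one can produce $\log^{O(1)}m$ branches. Each consists of a system $h$ from a fixed finite list and tables $T_\lambda$ for all $\lambda$ with $h(\lambda)\le\kappa-1/4$. In some branch:*

1. *$T_\lambda$ contains the truncation of $\mathbf u$ and has at most $m^{h(\lambda)+\varepsilon}$ members. For $\mu\geq\lambda$, each has at most $m^{h(\mu\mid\lambda)+3\varepsilon}$ extensions in $T_\mu$.*
2. *If $\lambda$ involves at most three sides, at most $2m^{1-h(\lambda)+\varepsilon}$ data points agree with $\mathbf u$ on $\lambda$.*
3. *If $\lambda\ge(Y_i,Y_j,W_{ij})$, then among members of $T_\lambda$ agreeing on $W_{ij}$, side $i$ is a nonincreasing function of side $j$.*

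*Proof.* Try all lengths $\ell_{ij}$. For each $i$, tabulate the values of $u_i$, with the views they determine, that satisfy (1). For each $i\neq j$, tabulate in the same way the solutions of (2), at level $(Y_i,Y_j,W_{ij})$.

For each $\lambda$ involving at most three sides, let $\nu$ be the number of data points agreeing with $\mathbf u$ on $\lambda$. Guess whether $\nu=0$. If not, guess $p=\lfloor\log_2\nu\rfloor$ and tabulate the at most $m/2^p$ truncations shared by at least $2^p$ data points.

Whenever a level has a table, give all lower levels tables by projection. Keep the tables consistent by deleting members that lack a projection or an extension, and abandon a branch with an empty table. For $\lambda\le\mu$, let $d(\lambda,\mu)$ be the largest number of extensions in $T_\mu$ of a member of $T_\lambda$. For a small constant $\delta\leq\varepsilon$, apply two rules as long as possible.

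- If $\lambda\vee\mu$ has no table and $|T_\lambda|\,d(\lambda\wedge\mu,\mu)\le m^\kappa$, create its table by joining $T_\lambda$ and $T_\mu$.
- If $d(\lambda,\mu)>m^\delta|T_\mu|/|T_\lambda|$, form two branches. One keeps the members of $T_\lambda$ with at most $m^{\delta/2}|T_\mu|/|T_\lambda|$ extensions, and the other keeps the rest.

The second rule divides $d(\lambda,\mu)$ or $|T_\lambda|$ by at least $m^{\delta/2}$, and none of these numbers ever increases. So the rules are applied a bounded number of times. Some branch retains all truncations of $\mathbf u$.

Put $f(\lambda)=\log_m|T_\lambda|$ if the table exists, and $f(\lambda)=\kappa$ otherwise. Then $f$ is monotone. As neither rule applies,
$$f(\lambda\vee\mu)+f(\lambda\wedge\mu)\le f(\lambda)+f(\mu)+\delta .$$
It satisfies (A1), and (A3) up to $o(1)$. It also satisfies (A2) up to $\log_m2$, because a monotone chain meeting $p$ rows and $q$ columns of a grid meets at most $p+q$ cells.

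There are finitely many possible positions of the views among the prefixes, and (A1)–(A3) are closed conditions. By compactness, for small $\delta$ and large $m$, every such $f$ is within $\varepsilon$ of a member $h$ of a fixed finite list of systems. The three assertions follow from the corresponding properties of $f$ and of the initial tables. □

### 4.3 The central inequality

**Proposition 2.** *For every system there are a level $R$, disjoint pairs of sides $P=(i,j)$, and numbers $0\le A_P\le\min(G_i,G_j)$ with the following properties. Put*
$$b_P=h(Y_i\mid R),\qquad \Psi_P=\tfrac56+\tfrac12(b_P-A_P-G_i-G_j),$$
*and let $\Pi_k$ be the shortest prefix of a paired side $k$ not determined by $R$.*

1. *$R$ determines every unpaired side. For each pair it determines $W_{ij}$ and $W_{ji}$, but neither $Y_i$ nor $Y_j$.*
2. *For sides $k,l,l'$ in distinct pairs $P,Q,Q'$,*
$$h(\Pi_k,\Pi_l)\ge G_k+A_Q,\qquad h(\Pi_k,\Pi_l,\Pi_{l'})\ge A_P+A_Q+A_{Q'}.$$
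3. *Each pair has $A_P\ge1/3$ or $b_P+G_i+G_j-A_P\le1$.*
4. $h(R)+\frac12\sum_P\max(b_P,\Psi_P)\le D(1/3+\varepsilon)$.

The proof is in Section 6. In part 4, the first term is the exponent of the enumeration, and the sum is the exponent of the subsequent branching.

## 5 Branching algorithm

We apply Proposition 2 in advance to each system of the finite list. The subdivision below follows the method of Overmars and Yap [11] and Chan [4]. Its first stage, which leaves only two-variable interactions, also appears in [5].

### 5.1 Subproblem representation

Let $\lambda$ consist of the unpaired sides in full and the prefixes $\Pi_k$. By (A3), $h(\lambda)\le h(R)+D\varepsilon$. Given $R$, the two sides of a pair determine each other, so $h(Y_i,Y_j\mid\lambda)\le b_P\leq1$. The tables at levels $\lambda$ and $(\lambda,Y_i,Y_j)$ therefore exist.

Each member of $T_\lambda$ gives a *root*. It fixes the unpaired sides, and gives each pair a list of at most $m^{b_P+3\varepsilon}$ values. In each pair call the side with the smaller $G$ *low* and the other *high*, breaking ties arbitrarily. By Proposition 1(3), the list can be ordered so that the low side is nondecreasing and the high side nonincreasing.

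A *subproblem* restricts every list to an interval. A point $\mathbf a$ is *undecided* in side $k$ if $\min u_k<a_k\le\max u_k$ over the subproblem. It is undecided in a pair if it is undecided in one of its sides. Points with $a_k>\max u_k$ for some $k$ are discarded.

For a set $J$ of two or three sides from distinct pairs, let $F_J$ consist of the points that were undecided in all of $J$ at the root and are still undecided in all the corresponding pairs. Such points agree with the root on each $\Pi_k$, $k\in J$. At the root containing $\mathbf u$, therefore,
$$|F_J|\le2m^{1-\sigma_J+\varepsilon},$$
where $\sigma_J$ is the best lower bound supplied by Proposition 2(2). We skip roots that violate any of these bounds.

### 5.2 Branching rule

Let $r$ be a large constant. A *cut* of $P$ divides its interval into at most $Cr$ pieces, where $C$ depends only on $D$. Each piece is a singleton or has at most $1/r$ of the length. Each also retains at most $1/r$ of every $F_J$ with $J$ meeting $P$. Such a division is found by taking quantiles, since each point has at most two thresholds along the list.

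Cutting *by the amount* $y$ means making $\lceil y\log_rm\rceil$ successive cuts. The rounding costs only constant factors, and we ignore it. We begin by cutting every pair by $4\varepsilon$, after which the lists have length at most $m^{b_P}$ and $|F_J|<m^{1-\sigma_J}$.

**Stage 1.** Cut each pair by $y_P=\min\{b_P,(1/3-A_P)_+\}$. Subtract $y_P$ from $b_P$ and add it to $A_P,G_i,G_j$. The bounds on the lists and on the $F_J$ remain valid. Every pair that is not a singleton now has $A_P\ge1/3$, so no point is undecided in three pairs.

**Stage 2.** Let $N_{PQ}$ be the set of negative points that are undecided in the low sides of $P$ and $Q$, and were undecided in neither of their high sides at the root. This set can only shrink. While some $N_{PQ}$ is nonempty, make a *joint cut*: cut both $P$ and $Q$, and delete every child in which some negative point is dominated throughout.

The children form a grid. If $N_{PQ}$ remains nonempty in a child, every child strictly later in both lists is deleted. So $N_{PQ}$ is nonempty in at most $2Cr$ surviving children. Call the other survivors *exceptional*. A path from the root contains at most $D^2$ exceptional children.

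**Stage 3.** Let $\rho_P\le b_P$ be the total amount of the joint cuts of $P$ on the current path. Put
$$f_P=\tfrac12(1-A_P-G_{\rm low}),\qquad e_P=\tfrac23-G_{\rm high}.$$
Use whichever of the following rules has the smaller total amount:

- **(I)** cut every $P$ by $\min\{b_P-\rho_P,\ (f_P-\rho_P/2)_+\}$;
- **(II)** cut every $P$ by $\min\{b_P-\rho_P,\ (e_P-\rho_P)_+\}$.

### 5.3 Solving the terminal subproblems

Take sides $k\in P$ and $l\in Q$ of two pairs that have not become singletons. After Stage 2, $|F_{\{k,l\}}|<m^{1-\sigma}$ with
$$\sigma=\max(G_k+A_Q,\ G_l+A_P)+\max(\rho_P,\rho_Q).$$
Bounding each maximum below by the average shows that rule (I) empties this set. Since $A_Q\ge1/3$, rule (II) empties it whenever $k$ is high.

Under either rule, a point still undecided in two pairs is thus undecided only in their low sides, and was never undecided in their high sides. By Stage 2 it is positive.

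Delete the list entries that are infeasible on their own, and discard the subproblem if nothing feasible remains. Let $v_P$ be the position in the list of $P$. The objective is a sum of functions of single positions and of terms
$$c(\mathbf a)\,[v_P\ge p]\,[v_Q\ge q],\qquad c(\mathbf a)\ge0.$$

Introduce a node for each statement $v_P\ge p$, requiring the preceding statement and weighted by the corresponding increment of the one-position function. Introduce a node of weight $c(\mathbf a)$ for each product, requiring its two factors. This is a maximum-weight closure problem with $O(m)$ nodes and arcs. It reduces to one minimum cut [12], and is solved in time $O(m^2\log m)$ [13].

### 5.4 Size of the tree

Below a node at the end of Stage 1, at most $(t+1)^{D^2}(2Cr)^{t+D^2}$ nodes are reached by $t$ joint cuts. The depth is $O(D\log_rm)$. For large $r$, all the factors $2C$ and the polylogarithmic terms together contribute $O(m^{\varepsilon})$.

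A joint cut contributes to two of the $\rho_P$, and the cheaper rule costs at most the average of the two. Up to $O(D\varepsilon)$, the exponent of the number of leaves below a root is therefore at most the largest possible value of $\frac12\sum_P(2y_P+S_P)$, where
$$S=\rho+\min\{b-\rho,(f-\rho/2)_+\}+\min\{b-\rho,(e-\rho)_+\}.$$
If either positive part vanishes, then $S\le b$. Otherwise
$$S\le\rho+(f-\rho/2)+\tfrac12(b+e-2\rho)\le \tfrac b2+f+\tfrac e2=\Psi .$$

If $y_P>0$, Stage 1 lowers $\Psi_P$ by $2y_P$, leaves $A_P\le1/3$, and preserves the inequality $b_P+G_i+G_j-A_P\le1$. The last two facts give $b_P\le\Psi_P$. In every case, then, $2y_P+S_P$ is at most the original value of $\max(b_P,\Psi_P)$.

By Proposition 2(4), all roots together have $m^{D/3+O(D\varepsilon)}$ leaves. Each takes time $O(m^2\log m)$, and one contains $\mathbf u$. For small $\varepsilon$ this proves Theorem 1, given Proposition 2.

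## 6 Proof of the central inequality

We build $R$ step by step and distribute the cost among the sides, at an average of at most $1/3+\varepsilon$ per side.

### 6.1 Steps, payments and credits

A *step* reveals a level $Z$, replacing $R$ by $(R,Z)$, at *cost* $h(Z\mid R)$. In this step a level $\lambda$ *learns* $I(\lambda;Z\mid R)$. The costs add up to $h(R)$, and $\lambda$ learns $h(\lambda)-h(\lambda\mid R)$ in total. In particular, no $Y_i$ learns more than 1. **From now on, $h$ and $I$ are conditional on the current $R$.**

Side $c$ *sees* side $a$ if $Y_{ca}$ is longer than the prefix of $a$ in $R$. A *request* by $c$ to $a$ reveals a prefix of $Y_{ca}$, and $c$ and $a$ each pay half. Both $Y_c$ and $Y_a$ learn its full cost. Hence:

**(H)** If $Y_c$ learns $\varphi$ in steps other than requests by or to $c$, then $c$ pays at most $(1-\varphi)/2$ for requests.

Let $\tau_a$ be the total cost of the requests to $a$. Any side that sees $a$ has learned $\tau_a$ in those steps.

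In each step a pair $P=(i,j)$ may record *credits* $0\le s_P\le\min(t_i,t_j)$. Their sums are $A_P,G_i,G_j$. By the chain rule, Proposition 2(2) follows if every step satisfies:

**(C)** At most two of the $s_P$ are positive. For sides $k\in P$, $l\in Q$ of distinct pairs that are undetermined at the end, $(\Pi_k,\Pi_l)$ learns at least $t_k+s_Q$.

Two kinds of step satisfy (C) automatically.

- In a *plain* step all $s_P$ vanish, and $t_k$ is at most what some eventually determined prefix of $k$ learns. Every request to a side $k$ that is or will be paired is recorded in this way, with $t_k$ equal to its cost.
- A *closed* step for $(i,j)$ reveals prefixes of $i$ and $j$ when $W_{ij}$ is already determined. Only this pair records credits, all three equal to the cost. Indeed, $\Pi_i$ and $\Pi_j$ stay undetermined, so by (A2) each of them determines what is revealed.

### 6.2 Removing sides

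Consider a sequence of plain and closed steps, with the sides divided into *live* and *removed* ones. Some removed sides may form pairs, each holding a *reserve*. The state is *admissible* if:

- **(S1)** Each live side $a$ has paid only $\tau_a/2$, and $\tau_a\le2/3$. The payments and reserves of the removed sides total at most $1/3+\varepsilon$ per removed side.
- **(S2)** All views of live sides on removed sides are determined.
- **(S3)** Each view of a removed side on a live side has $h\le1/3$.
- **(S4)** Once the views in (S3) are determined, so are all unpaired removed sides. Each removed pair then has $W_{ij},W_{ji}$ determined and a reserve of at least $\frac12\max(b_P,\Psi_P)$. It also has $A_P\ge1/3$.

The initial state is admissible. Fix an admissible state with the fewest live sides. Write $h_0,I_0$ for the quantities in this state, and freeze the $\tau_a$ at their present values.

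For live sides $i,j$ that see each other, put
$$M_i=Y_{ji},\quad M_j=Y_{ij},\quad M=(M_i,M_j),\quad H=\tau_i+\tau_j+h_0(M).$$
Call them *strong* if $H>2/3$. Then $h_0(Y_i\mid M)$ and $h_0(Y_j\mid M)$ are at most $1-H<1/3$.

We prove the next two lemmas by exhibiting further removals. Each has one step that the removed sides pay for jointly. Every side making requests learns more than $1/3$ in that step. It also learns the whole of $\tau_a$ whenever its request increases $\tau_a$, so $\tau_a\le2/3$ is preserved.

Each removal also determines all views of the previously live sides on the newly removed ones, except the two mutual views within a new pair. This gives (S2). It also gives the determination claims of (S4), by treating the removals from last to first. We check the remaining conditions in each case.

**Lemma 1.** *Let $i,j$ be strong, and suppose no live side has a view on $j$ longer than $M_j$. For $k=i,j$, let $V_k$ be the longest view on $k$ by a side outside $\{i,j\}$, with $V_j$ truncated to $M_j$ if it is longer. Put*
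$$V=(V_i,V_j),\quad \alpha=h_0(V\mid W_{ij}),\quad \gamma=h_0(Y_i\mid V,W_{ij},W_{ji}),$$
$$g_k=\tau_k+I_0(V_k;W_{ij})+\alpha .$$
*Then $\alpha\le1/3$ or $\gamma+\alpha+g_i+g_j\le5/3$.*

*Proof.* Suppose both fail. By (A2), given $W_{ij}$, a view of some side $c\notin\{i,j\}$ determines $V$. As $\alpha>1/3$, (S3) shows that $c$ is live. Put $b=h_0(Y_i\mid W_{ij})$, and remove $c$ and the pair $(i,j)$ as follows.

First, $i$ requests $W_{ij}$. Together with $(\tau_i+\tau_j)/2$, its payment is at most $(1-b)/2$.

Next, reveal $V$ in a jointly paid closed step of cost $\alpha$. Each of $Y_i,Y_j,Y_c$ learns $\alpha$. Then $c$ requests all its views. By (H), it pays at most $(1-\alpha)/2$ for requests in total.

At this point $h(W_{ji})\le(b-\alpha-\gamma)+1/3$, because $h_0(W_{ji}\mid Y_i)<1/3$. Let $j$ request these views, one prefix at a time, until $h(W_{ji})\le1/3$. By (A3) it pays at most $(b-\alpha-\gamma)/2+\varepsilon$ for this, and (S3) holds.

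Finally, set aside the reserve $\gamma/2$. The total is at most $1+\varepsilon$.

During the requests by $i$, record as $t_k$ what $V_k$ learns. Then $A_P=\alpha$ and $G_k=g_k$. Once $W_{ji}$ is determined we have $b_P\le\gamma$, and hence $\Psi_P\le(b_P+\gamma)/2\le\gamma$. The reserve therefore suffices.

Views of earlier removed sides on the pair are contained in $V$, unless $V_j=M_j$. In that case both sides of the pair are determined as soon as $W_{ji}$ is. The new state is admissible, a contradiction. □

**Lemma 2.** *Let $i,j$ be strong. Let $N_i=Y_{ci}$ and $N_j=Y_{c'j}$ be the longest views on them by live sides, and suppose these are longer than $M_i$ and $M_j$ respectively. Let $\Lambda$ consist of the views of $i$ and $j$ on $c$ and $c'$. Put*
$$\beta=h_0(M\mid W_{ij},W_{ji}),\quad x_k=\tau_k+h_0(M_k\mid\Lambda),\quad E=\tau_i+\tau_j+h_0(Y_i,Y_j\mid\Lambda).$$
*Then $\beta\le1/3$ or $E+x_i+x_j+\beta\le8/3$.*

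*Proof.* Each removal below determines $M$, $Y_c$ and $Y_{c'}$, so (S3) holds. If $c=c'$, revealing $Y_c$ removes $i,j,c$ with total payment at most 1. Hence $c\ne c'$.

Assume $\beta>1/3$. Given $W_{ij},W_{ji}$, either of $M_i,M_j$ determines both $Y_i$ and $Y_j$. Thus $\beta\le x_i,x_j$. Put
$$x=x_i+x_j,\qquad w_k=h_0(N_k\mid M),\qquad w_k'=h_0(N_k\mid M_k,\Lambda).$$
We try two ways of removing $i,j,c,c'$. In both, the views on $c,c'$ are requested before the others, and every requesting side learns at least $\beta$ in the jointly paid step. By minimality, each way must cost more than $4/3$.

*First way.* Put $b=h_0(Y_i\mid W_{ij})$. Let $i$ request $W_{ij}$, and reveal $N_j$ at a joint cost $v\le b+w_j$. This determines $Y_i$. Then let $c$ and $c'$ request all their views. In (H) we may take $\varphi=x_i$ for $c$ and $\varphi=v$ for $c'$. The total is at most
$$\tfrac12(1-b)+v+\tfrac12(1-v)+\tfrac12(1-x_i)\le\tfrac32+\tfrac12(w_j-x_i).$$
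So $w_j>x_i-1/3$. Adding the symmetric inequality gives
$$w_i+w_j>x-\tfrac23.\tag{3}$$

*Second way.* Let $i$ and $j$ request $W_{ij}$ and $W_{ji}$, reveal $M$ at the joint cost $\beta$, and let $c,c'$ request all their views. Since $\tau_i+\tau_j+h_0(Y_i,Y_j)\le2-H$, the payments of $i,j$ and the joint step total at most $(2-H+\beta)/2$. In (H) we may now take $x_i+w_i'$ for $c$ and $x_j+w_j'$ for $c'$. Hence
$$w_i'+w_j'<\tfrac43-H-x+\beta.\tag{4}$$

For $k=i,j$ we have
$$h_0(Y_k\mid M,\Lambda)\le h_0(Y_k\mid M,N_k)+w_k'\le1-H-w_k+w_k'.$$
Therefore $E\le2-H-(w_i+w_j)+(w_i'+w_j')$. By (3) and (4),
$$E+x+\beta<4-2H-(x-2\beta)<\tfrac83 .\qquad\square$$

### 6.3 Unpaired sides

We continue from the minimal state. All live sides start out *active* and *single*. A side is *dropped*, and ceases to be active, only when all views of active sides on it are determined. The *parent* of a single side is the active side with the longest view on it, ties being broken in a fixed order. Apply the following rules as long as possible.

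1. Drop a single side that no active side sees. It has paid at most $1/3$.
2. Otherwise, if the parent $i$ of a single side $c$ belongs to a pair $\{i,j\}$, reveal $Y_i$ and drop all three. Since $h(Y_i)\le1-\tau_i-\tau_j-\tau_c$, they pay at most 1 in total.
3. Otherwise, take two single sides that are each other's parents. If they are strong, make them a pair, and keep both active. If not, reveal $M$ and drop them. They then pay at most $2/3$ in total.

Afterwards every single side $a$ is seen by a single parent, and the parent map has no cycle of length two. Let $M_a$ be the parent's view on $a$. Both $Y_a$ and the parent have learned $\tau_a$. The remaining single sides can therefore afford a fund of $\frac13\sum_a h(Y_a)$. We show that this fund suffices to determine every $M_a$.

For each single side, first reveal the second-longest view on it by single sides. Three of the $Y_a$ learn the cost, so the decrease of the fund pays for it. Now the undetermined views of a single side are only on its children and on paired sides.

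Treat the sides outside cycles, children first. For such a side $a$, put $x=h(M_a)$ and $w=h(Y_a)$. Either reveal $M_a$ at cost $x$, or let $a$ request all its views and pay $w/2$. The cheaper choice costs at most $(x+w)/3$. This is covered by releasing the share of $a$ and by the decrease in its parent's share.

It remains to treat a cycle $a_1,\dots,a_g$ with $g\ge3$, where $a_p$ is the parent of $a_{p+1}$. Let $x_p=h(M_{a_p})$ and $w_p=h(Y_{a_p})$, with sums $x$ and $w$. If $x\le w/3$, reveal all the $M_{a_p}$. Otherwise reveal $M_{a_1}$, and let $a_g,a_{g-1},\dots,a_2$ request their views in this order. They pay at most
$$x_1+\tfrac12\sum_{p\ne1}(w_p-x_{p+1}).$$
Averaged over the starting point of the cycle, this equals
$$\frac{(g-1)w-(g-3)x}{2g}\le\frac w3 .$$
Choose the best starting point. We can now drop all single sides.

### 6.4 Paired sides

Every remaining active pair satisfies the hypotheses of Lemma 1, after naming its sides suitably, or those of Lemma 2. Accordingly, define:

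| | $B_P$ | $W_P$ | $V_P=(V_i,V_j)$ |
|---|---|---|---|
| Type 1 | $Y_i$ | $W_{ij}$ | the $V$ of Lemma 1 |
| Type 2 | $(Y_i,Y_j)$ | $(W_{ij},W_{ji})$ | $(M_i,M_j)$ |

In both cases $B_P$ determines $V_P$ and $W_P$. Also, $V_P$ contains every view on $P$ by an outside side that was active when $P$ was formed.

For each request to its sides, and each step of this subsection, $P$ receives the *allowance*
$$\tfrac14\big(\text{what }B_P\text{ learns}+t_i+t_j+s_P\big).\tag{5}$$
This covers its half of every request. We show that the allowances also cover all remaining steps. In each step we maintain
$$t_i+t_j-s_P\le\text{what }V_P\text{ learns}.\tag{6}$$
A closed step satisfies (6) and is covered by its own pair's allowance.

Say that $P$ sees a side of another active pair if it does so through a view in $W_P$. If a side $k$ is seen by at least two pairs, reveal the second-longest of their views in a plain step, with $t_k$ equal to the cost. Three pairs learn the cost, so (5) covers it.

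Now each side $k$ is seen by at most one pair. Let $Z_k$ be that pair's view. Let $Z_{PQ}$ collect the $Z_k$ for the sides $k\in Q$ seen by $P$, and draw an arc $P\to Q$ if there is such a side. If some $P$ sees both sides of $Q$, and $Q$ sees a side of $P$, put
$$\mu_Q=\min_{k\in Q}h(Z_k\mid W_Q).$$
Otherwise put $\mu_Q=0$. Give the arc $P\to Q$ the weight $h(Z_{PQ})-\mu_Q$.

While arcs remain, choose a pair $P$ incident with an arc whose incoming weight is at least its outgoing weight. Reveal $U=(Z_{PQ})_Q$, which determines $W_P$. Then reveal $Z=(Z_{QP})_Q$ in a closed step of cost $a=h(Z\mid U)$. This deletes all arcs at $P$.

It remains to specify the credits of the first step and check the payments. All quantities refer to the state before that step. Put
$$\Delta=\sum_Qh(Z_{PQ})-h(U),$$
so that $I(Z_{PQ};Z_{PQ'})\le\Delta$ for $Q\ne Q'$.

*Credits of a pair $Q$ seen by $P$.* Put $s_Q=(\mu_Q-\Delta)_+$. If $P$ sees only $k\in Q$, put $t_k=h(Z_k)$. If it sees both sides $k,l$, put
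$$t_k=h(Z_k),\qquad t_l=\max\{s_Q,\,h(Z_l\mid Z_k)\}.$$
Then (6) holds, and the $t$-credits of $Q$ total at least $h(Z_{PQ})$. At most two of these pairs have $\mu_Q>0$, since each such pair sees a side of $P$.

*Credits of $P=(i,j)$.* Put $s_P=0$, and choose $t_i,t_j$ with sum
$$g=\Big(\sum_QI(Z_{PQ};Z_{QP})-\mu_P-\Delta\Big)_+ .$$
If $g>0$, there are two cases.

- One pair sees both sides of $P$. By (A2), the numbers $h(Z_i\mid U)$ and $h(Z_j\mid U)$ are $a$ and $\mu_P$, in some order. Hence $I(Z_i;U)+I(Z_j;U)\ge I(Z;U)-\mu_P\ge g$. Choose $t_k\le I(Z_k;U)$.
- Otherwise, choose $t_k\le I(Z_k;Z_{PQ})$, where $Q$ is the pair seeing $k$, and $t_k=0$ if there is none. These upper bounds total at least $g$ and at most $I(Z;U)+\Delta$.

In both cases $g\le I(Z;U)$, so (6) holds.

*Condition (C).* Every $t_k$ is at most what $Z_k$ learns. So we need only consider $l\in Q$ with $s_Q>0$, and $k\notin Q$ with $t_k>0$. There are three cases.

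- If $k\notin P$, then $h(Z_k,Z_l)\ge h(Z_k)+h(Z_l)-\Delta\ge t_k+s_Q$.
- If $k\in P$ is seen by $Q$, then $Z_k$ is part of $W_Q$, and
$$I(Z_k,Z_l;U)=I(Z_k;U)+h(Z_l\mid Z_k)\ge t_k+\mu_Q.$$
- If $k\in P$ is seen by $Q'\ne Q$, the credits of $P$ come from the second case above, and
$$I(Z_k,Z_l;U)\ge I(Z_k;Z_{PQ'})+h(Z_l\mid Z_{PQ'})\ge t_k+\mu_Q-\Delta.$$

*Payment.* In the two steps $B_P$ learns $h(U)+a$, and each other $B_Q$ learns at least $h(Z_{PQ},Z_{QP})$. Four times the excess of the allowances over the cost is thus at least
$$\sum_Qh(Z_{PQ},Z_{QP})+\sum_{Q:\,P\to Q}\big(h(Z_{PQ})+s_Q\big)+g-3h(U).$$
Substitute the definitions of $\Delta$ and $g$, and use $\sum s_Q\ge\sum\mu_Q-2\Delta$ over the pairs seen by $P$. The expression is at least
$$\Big(\sum_Qh(Z_{QP})-\mu_P\Big)-\sum_{Q:\,P\to Q}\big(h(Z_{PQ})-\mu_Q\big).$$
This is the incoming weight minus the outgoing weight, so it is nonnegative.

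When no arc remains, reveal each $V_P$ in a closed step. This completes $R$.

### 6.5 Conclusion of the proof

For every active pair, $W_{ij}$ and $W_{ji}$ are now determined. All outside views on it are determined too: either they lie in $V_P$, or $M_j$ has been revealed and both sides of the pair are determined. In particular, all pairs of type 2 are determined.

Taking the dropped sides from last to first, (A1) shows that they are all determined. Then (S4) applies to the removed sides. The pairs of Proposition 2 are the active and removed pairs that remain undetermined. This gives part 1, and (C) gives part 2. Part 3 follows from (S4) for removed pairs and from (6) for pairs of type 1.

For part 4, it remains to show that each active pair accounts for at most $2/3$.

In every step, $s_P$ is at most the decrease of $h(V_P\mid W_P)$. In a step that is not closed for $P$, the credit $t_k$ is at most what $V_k$ learns. In a closed step it exceeds this by at most the decrease of $h(V_P\mid W_P,V_k)$. Therefore
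$$A_P\le h_0(V_P\mid W_P),\qquad G_k\le\tau_k+h_0(V_k)+h_0(V_P\mid W_P,V_k).\tag{7}$$

*Type 1.* In the notation of Lemma 1, (7) says $A_P\le\alpha$ and $G_k\le g_k$. Also $b_P\le\gamma$. We claim that
$$b_P+A_P+G_i+G_j\le\tfrac53 .$$
If $\alpha>1/3$, this is Lemma 1. If $\alpha\le1/3$, it follows from $b_P+G_i+G_j-A_P\le1$.

The claim means that $b_P\le\Psi_P$. By (5), the total allowance is at most
$$\tfrac14(1-b_P+A_P+G_i+G_j)=\tfrac23-\tfrac12\max(b_P,\Psi_P).$$

*Type 2.* The sides $c,c'$ of Lemma 2 were dropped before the pair was formed, since otherwise $i$ and $j$ would not have been each other's parents. So $\Lambda$ was determined by then. Thus $B_P$ learns at most $E$ in the steps counted in (5).

Given $W_P$, each $M_k$ determines $M$, so $M_k$ learns at least $t_k$ in every step. Hence $G_k\le x_k$, and $A_P\le\beta$ by (7).

If $\beta>1/3$, Lemma 2 bounds the total allowance by $\frac14(E+x_i+x_j+\beta)\le\frac23$. If $\beta\le1/3$, use $E\le2-H$ and, by (6), $G_i+G_j-A_P\le H$. The total allowance is then at most $\frac14(2+2\beta)\le\frac23$.

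Summing over the removed sides, the dropped sides and the active pairs proves part 4. This completes the proofs of Proposition 2 and Theorem 1. □

## References

[1] J. Backer and J. M. Keil. The mono- and bichromatic empty rectangle and square problems in all dimensions. In *Proc. LATIN*, 2010.

[2] A. Backurs, N. Dikkala, and C. Tzamos. Tight hardness results for maximum weight rectangles. In *Proc. ICALP*, 2016. arXiv:1602.05837.

[3] J. Barbay, T. M. Chan, G. Navarro, and P. Pérez-Lantero. Maximum-weight planar boxes in $O(n^2)$ time (and better). *Information Processing Letters*, 114, 2014.

[4] T. M. Chan. Klee's measure problem made easy. In *Proc. FOCS*, 2013.

[5] T. M. Chan. Faster algorithms for largest empty rectangles and boxes. In *Proc. SoCG*, 2021. arXiv:2103.08043.

[6] A. Dumitrescu and M. Jiang. On the largest empty axis-parallel box amidst $n$ points. *Algorithmica*, 66, 2013.

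[7] J. Eckstein, P. L. Hammer, Y. Liu, M. Nediak, and B. Simeone. The maximum box problem and its application to data analysis. RUTCOR Research Report 4-2002, 2002.

[8] P. Giannopoulos, C. Knauer, M. Wahlström, and D. Werner. Hardness of discrepancy computation and $\varepsilon$-net verification in high dimension. *Journal of Complexity*, 28, 2012.

[9] Y. Liu and M. Nediak. Planar case of the maximum box and related problems. In *Proc. CCCG*, 2003.

[10] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *Journal of the ACM*, 60, 2013.

[11] M. H. Overmars and C.-K. Yap. New upper bounds in Klee's measure problem. *SIAM Journal on Computing*, 20, 1991.

[12] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22, 1976.

[13] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26, 1983.
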